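# Sure Screening without a Marginal Signal Condition for ReLU Network Models with Nonparanormal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sure screening theorems for model-free methods typically assume that every active predictor is marginally dependent on the response. We derive such dependence from the model. Two piecewise affine functions of a standard Gaussian vector, such as ReLU networks of any depth, are shown to be independent only if their gradients are almost surely orthogonal. When the gradients have norm at most one, the distance from independence is at least a constant times a power of their mean squared inner product. The constant and the exponent are not explicit. They depend on the number of cells and facets, but not on the dimension or the weights.

We apply this inequality to nonparanormal predictors and a continuous response that is, up to an increasing transformation, a ReLU network of bounded size in the normal scores plus independent noise of arbitrary law. Under eigenvalue and sample size conditions, Henze-Zirkler screening retains all active predictors when they are mutually independent, and its iterative version does so when they are correlated. The only signal condition is a lower bound on the mean squared partial derivatives. Examples show that active predictors can be hidden by jumps, by quadratic pieces, or by exponential inputs.

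**Keywords:** Henze-Zirkler Test; Interaction Variables; Iterated Integrals; Nonparanormal Transformation; ReLU Network; Sure Independence Screening

## 1 Introduction

Fan and Lv (2008) proposed reducing an ultrahigh-dimensional regression by examining its predictors one at a time. Model-free versions replace their Pearson correlation by an index that is sensitive to more general dependence (Zhu et al., 2011; Li et al., 2012; Cui et al., 2015). Xue and Liang (2017) transform each variable to normality and apply the statistic of Henze and Zirkler (1990). In their simulations this method, HZ-SIS, detects predictors that act only through interactions. For correlated predictors they propose an iterative version based on residuals, but give no theory for it.

The available theory does not explain why such predictors are found. Xue and Liang assume a lower bound on the marginal index of every active predictor, as does later work, including Liu et al. (2022) and Cheng et al. (2026). The theorems then show that the indices are estimated accurately. Whether a variable that matters jointly must be visible by itself is left to the assumption. Xue and Liang remark that this is usually so, and state that it is always so under partial orthogonality. The latter statement needs a restriction on the model, because there are pure interactions whose variables are each independent of the response (see Liu and Ruan, 2020).

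Positive results are known for polynomial models, where the squared response can reveal interaction variables (Andoni et al., 2014; Fan et al., 2016). For deep ReLU networks with Gaussian inputs, the closest results we know are those of Chen et al. (2021) and Damian et al. (2025). They show that some new relevant direction can be detected from the response together with the directions already found. This does not imply that a prescribed coordinate is dependent on the response. In probability, the unlinking problem of Kagan et al. (1973) asks what independence implies for two polynomials of a Gaussian vector. Hargé (2005) treats a class of convex functions, and Üstünel and Zakai (1989) show that independent multiple Wiener integrals have orthogonal gradients.

We prove that independence forces orthogonal gradients for all piecewise affine functions of a standard Gaussian vector, with a polynomial bound that is free of the dimension (Theorem 1). A qualitative conditional version also holds (Theorem 2). For ReLU networks of bounded size in the normal scores of nonparanormal predictors, the marginal signal condition can therefore be replaced by a lower bound on partial derivatives. This is the analogue of a lower bound on regression coefficients. Under eigenvalue and sample size conditions, one pass of HZ-SIS suffices when the active predictors are independent (Theorem 3), and the iterative version suffices when they are correlated (Theorem 4). No hierarchy among interactions, genericity of the weights or moment of the noise is assumed.

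The proof rests on the fact that the normal distribution function is not elementary. Gaussian probabilities of moving polyhedra obey a classical differential recursion (see Koyama and Takemura, 2015), which expresses them as iterated integrals in the sense of Chen (1977). We combine Liouville's argument (see Rosenlicht, 1972) with the minimal relation argument used for hyperlogarithms by Deneufchâtel et al. (2011) to exclude cancellation between cells. The Nullstellensatz then gives a polynomial bound. Belkin and Sinha (2010) used algebraic geometry in a similar way to turn identifiability into a rate.

Section 2 gives the procedures and the theorems. Section 3 presents examples that mark their limits, and Section 4 is a discussion. The longer proofs are in the Appendix.

## 2 Screening in Piecewise Affine Models

### 2.1 Henze-Zirkler screening and its iterative version

We observe $n\ge3$ independent copies of $(Y,X_1,\dots,X_p)$, with continuous margins. The active set is
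$$D=\{k:\ Y\text{ and }X_k\text{ are dependent given the other predictors}\}.$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $L=\log(np)$.

For a finite signed measure $\mu$ on $\mathbb R^2$ with Fourier transform $\hat\mu$, let
$$\|\mu\|_\beta^2=\frac1{2\pi\beta^2}\int|\hat\mu(t)|^2e^{-|t|^2/(2\beta^2)}\,dt .$$
If $U$ and $V$ are each standard normal, their Henze-Zirkler index is
$$\omega(U,V)=\|\mathrm{law}(U,V)-N_2(0,I_2)\|_\beta^2 .$$
The sample index $\tilde\omega$ of two data vectors uses the nonparanormal transformation of Liu et al. (2009). In each vector, the entry of rank $r$ is replaced by the score
$$a_r=\Phi^{-1}\big(\min\{\max(r/n,\delta_n),1-\delta_n\}\big),\qquad 1/n\le\delta_n<1/2,$$
with ties broken arbitrarily. The empirical law of the pairs of scores then takes the place of $\mathrm{law}(U,V)$.

HZ-SIS computes the sample index $\tilde\omega_k$ of $X_k$ and $Y$, and keeps the set $\hat D$ of the $\nu$ predictors with the largest values. The defaults of Xue and Liang are
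$$\beta=(1.25n)^{1/6}/\sqrt2,\qquad \delta_n=\tfrac14n^{-1/4}(\pi\log n)^{-1/2},\qquad \nu=[n/\log n].$$

We study their iterative proposal in the following form, with $\delta_n=1/n$, least squares residuals and one predictor per round. Start from $A=\emptyset$.

1. For each $k\notin A$, regress the scores of $X_k$ on the scores of $X_A$ by least squares, without an intercept.
2. Compute the sample index $\tilde\omega_{k|A}$ of the residual vector and $Y$.
3. Add to $A$ an index that maximizes $\tilde\omega_{k|A}$, and return to step 1.

Every dependence measure used is bivariate, and no model for $Y$ is fitted.

### 2.2 Dependence between piecewise affine functions

A function on $\mathbb R^d$ is *piecewise affine of complexity $N$* if, up to a null set, $\mathbb R^d$ is partitioned into at most $N$ cells, each an intersection of at most $N$ half-spaces, on each of which the function is affine. Continuity is not required, and gradients are taken within cells. A ReLU network with $h$ hidden units is continuous and has complexity $2^h$, whatever its depth and input dimension.

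We measure dependence by
$$\Delta(U,V)=\sup_{x,y}\big|P(U\le x,V\le y)-P(U\le x)P(V\le y)\big|,$$
which is unchanged by strictly increasing transformations of $U$ and $V$. A *scale* of a random variable $\varepsilon$ is a number $\sigma\ge1$ with $E\min(2,|\varepsilon|/\sigma)\le1/2$. Every random variable has a finite scale.

**Theorem 1.** *For every $N$ there are $c>0$ and $K\ge1$ with the following property. Let $W\sim N(0,I_d)$, with $d$ arbitrary. Let $f$ and $g$ be piecewise affine of complexity $N$, with gradients of norm at most one. Let $\varepsilon$ be independent of $W$, with scale $\sigma$. Then*
$$\Delta\big(f(W)+\varepsilon,\ g(W)\big)\ \ge\ c\left(\frac{E\langle\nabla f(W),\nabla g(W)\rangle^2}{\sigma}\right)^{K}.$$

The square is inside the expectation. Thus a cell on which $f$ and $g$ move together cannot be offset by cells on which they move in opposite directions. The proof is in Appendix A, and the next result is proved in Appendix B.

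**Theorem 2.** *Let $W\sim N(0,I_d)$, and let $f$, $g$ and the components of $h=(h_1,\dots,h_m)$ be piecewise affine. Suppose that $\nabla h_1(W),\dots,\nabla h_m(W)$ are almost surely linearly independent, and let $\Pi$ project onto their orthogonal complement. Let $\varepsilon$ be independent of $W$. If $f(W)+\varepsilon$ and $g(W)$ are conditionally independent given $h(W)$, then $\langle\Pi\nabla f(W),\Pi\nabla g(W)\rangle=0$ almost surely.*

This rules out pure interactions for a wide class of designs, including all finite mixtures of nonsingular Gaussian laws.

**Corollary 1.** *Let $X_k=g_k(W)$, where $g_1,\dots,g_p$ are piecewise affine with almost surely linearly independent gradients. Let $Y=f(X,\xi)+\varepsilon$, where $f$ is piecewise affine, $W$ and $\xi$ are standard Gaussian vectors, and $W,\xi,\varepsilon$ are independent. Put $D_0=\{k:P(\partial_kf(X,\xi)\ne0)>0\}$.*

*(a) If $A$ does not contain $D_0$, then for some $k\in D_0\setminus A$ the variables $Y$ and $X_k$ are dependent given $X_A$.*

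*(b) If the $g_k$ use disjoint sets of coordinates of $W$, then $Y$ and $X_k$ are dependent for every $k\in D_0$.*

*(c) If $f$ is continuous and $X$ has an almost everywhere positive density, then $D=D_0$.*

*Proof.* Regard $f(X,\xi)$ as a piecewise affine function of $(W,\xi)$. Suppose that (a) fails. By Theorem 2 with $h=g_A$, the vector
$$v=\sum_{k\in D_0\setminus A}\partial_kf\ \Pi\nabla g_k$$
is almost surely orthogonal to $\Pi\nabla g_k$ for each $k\in D_0\setminus A$. Hence $v=0$. These projected gradients are linearly independent, which contradicts the definition of $D_0$.

In (b), the inner product in Theorem 2, with $m=0$, equals $\partial_kf\,|\nabla g_k|^2$.

For (c), taking $A=\{1,\dots,p\}\setminus\{k\}$ in (a) gives $D_0\subseteq D$. If $k\notin D_0$, the Lipschitz function $f$ has $\partial_kf=0$ almost everywhere, so it does not depend on $x_k$. ∎

### 2.3 Sure screening properties

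For the sample results we use two conditions.

**(C1)** $X_k=\psi_k(Z_k)$, where the $\psi_k$ are strictly increasing, $Z\sim N(0,\Sigma)$, and $\Sigma$ is a correlation matrix with extreme eigenvalues $0<\lambda\le\Lambda$.

**(C2)** $Y$ has a continuous distribution and $Y=\psi_0\{f(Z,\xi)+\varepsilon\}$. Here $\psi_0$ is strictly increasing, $f$ is continuous and piecewise affine of complexity $N$, $\xi$ is an unobserved standard Gaussian vector, and $Z,\xi,\varepsilon$ are independent.

Rescaling $f$ and $\varepsilon$ together, we assume that each affine function making up $f$ has variance at most one when evaluated at $(Z,\xi)$. Let $\sigma$ be a scale of $\varepsilon$ after this normalization. The inputs $\xi$ allow noise that is not additive.

The importance of predictor $k$ is
$$\iota_k=E\{\partial_kf(Z,\xi)\}^2 .$$
In a linear model it is the squared coefficient. By Corollary 1(c), $D=\{k:\iota_k>0\}$. We assume that $D$ is not empty.

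For $k\notin A$, let $e_{k|A}$ be the residual of $Z_k$ on $Z_A$, standardized to unit variance. Put $V=\Phi^{-1}(F_Y(Y))$, where $F_Y$ is the distribution function of $Y$, and define
$$\iota_{k|A}=E\Big\{\sum_j\mathrm{cov}(e_{k|A},Z_j)\,\partial_jf(Z,\xi)\Big\}^2,\qquad \omega_{k|A}=\omega(e_{k|A},V).$$

**Corollary 2.** *Assume (C1) and (C2), and let $c$ and $K$ be as in Theorem 1.*

*(a) $\Delta(Y,e_{k|A})\ge c(\iota_{k|A}/\sigma)^K$.*

*(b) The following are equivalent: (i) $Y$ and $X_k$ are independent given $X_A$; (ii) $Y$ and $e_{k|A}$ are independent; (iii) $\iota_{k|A}=0$.*

*(c) If $A$ does not contain $D$, then $\max_{k\in D\setminus A}\iota_{k|A}\ge\lambda^2\min_{k\in D}\iota_k$.*

*Proof.* Part (a) is Theorem 1 with $W=(\Sigma^{-1/2}Z,\xi)$ and $g(W)=e_{k|A}$.

In (b), (i) implies (ii) because $e_{k|A}$ is a function of $(Z_k,Z_A)$ that is independent of $Z_A$. By (a), (ii) implies (iii). Under (iii), $f$ is constant in the direction $w=\mathrm{cov}(Z,e_{k|A})$, so $f(Z,\xi)=f(Z',\xi)$ with $Z'=Z-we_{k|A}$. Now $Z'$ is independent of $e_{k|A}$, and $Z'_A=Z_A$. Hence $e_{k|A}$ is independent of $(Y,Z_A)$, which gives (i).

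For (c), let $B=D\setminus A$ and $\Gamma=\mathrm{cov}(Z_B\mid Z_A)$. Then $\Gamma\succeq\lambda I$ and $\Gamma_{kk}\le1$, so
$$\sum_{k\in B}\iota_{k|A}=\sum_{k\in B}\frac{E(\Gamma\nabla_Bf)_k^2}{\Gamma_{kk}}\ge\lambda^2\sum_{k\in B}\iota_k .\qquad∎$$

With $A=\emptyset$, part (b) identifies the predictors that are marginally invisible. Predictor $k$ is independent of $Y$ exactly when $f$ is constant along the $k$th column of $\Sigma$. This is the cancellation already known in linear models, and the nonlinearity creates no other.

The theorem of Xue and Liang cannot be applied at this point. It requires indices of order at least $n^{-\kappa}$ with $\kappa<1/4$, whereas at the default $\beta$ a fixed square-integrable density has index $O(n^{-1/3})$. We use three lemmas instead, proved in Appendix C.

**Lemma 1.** *If $U$ and $V$ are each standard normal, $\Delta=\Delta(U,V)>0$ and $\beta\ge3/\Delta$, then $\omega(U,V)\ge\Delta^3/(400\beta^2)$.*

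**Lemma 2.** *Let $U_1,\dots,U_m$ be jointly Gaussian and standard, with correlation matrix at most $\Lambda I$. For any standard normal $V$ on the same probability space, $\sum_k\omega(U_k,V)\le\Lambda/\beta$.*

**Lemma 3.** *Assume (C1), let $Y$ have a continuous distribution, and let $\beta\ge1$. For an absolute constant $C_0$, each of the following holds with probability at least $1-1/n$.*

*(a) $\max_k|\tilde\omega_k^{1/2}-\omega_{k|\emptyset}^{1/2}|\le C_0(\beta\sqrt{L/n}+\delta_n)$.*

*(b) For $\delta_n=1/n$ and a given $m\ge1$, $\ \max_{|A|<m,\,k\notin A}|\tilde\omega_{k|A}^{1/2}-\omega_{k|A}^{1/2}|\le C_0\beta\sqrt{mL/(n\lambda)}$.*

**Theorem 3.** *Assume (C1) and (C2). There are $C$ and $K_1$, depending only on $N$, such that the following holds for $0<\theta\le1$. If*
$$\beta\ge C\theta^{-K_1},\qquad \nu\ge C\Lambda\beta\,\theta^{-K_1},\qquad \beta^2\sqrt{L/n}+\beta\delta_n\le\theta^{K_1}/C,$$
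*then with probability at least $1-1/n$ the set $\hat D$ contains every $k$ with $\iota_{k|\emptyset}\ge\sigma\theta$. In particular, if the active predictors are mutually independent and $\min_{k\in D}\iota_k\ge\sigma\theta$, then $P(D\subseteq\hat D)\ge1-1/n$.*

*Proof.* Put $K_1=3K$ and $w=c^3\theta^{K_1}/(400\beta^2)$. For large $C$, Corollary 2(a) and Lemma 1 give
$$\iota_{k|A}\ge\sigma\theta\quad\Longrightarrow\quad\omega_{k|A}\ge w.\tag{1}$$
For large $C$ the error in Lemma 3(a) is also at most $\sqrt w/4$. On that event, let $\iota_{k|\emptyset}\ge\sigma\theta$. Every $j$ with $\tilde\omega_j\ge\tilde\omega_k$ then has $\omega_{j|\emptyset}\ge w/4$. By Lemma 2 there are at most $4\Lambda/(\beta w)\le\nu$ such $j$, so $k\in\hat D$. Finally, if $\Sigma_{DD}=I$, then $\iota_{k|\emptyset}=\iota_k$ for $k\in D$. ∎

**Theorem 4.** *Assume (C1) and (C2), and let $0<\theta\le\lambda^2\min_{k\in D}\iota_k/\sigma$. There are $C$ and $K_1$, depending only on $N$, such that if*
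$$\beta\ge C\theta^{-K_1},\qquad m\ge C\beta\,\theta^{-K_1},\qquad \beta^2\sqrt{mL/n}\le\theta^{K_1}/C,$$
*then with probability at least $1-1/n$ the iterative procedure selects all of $D$ within its first $m$ rounds.*

*Proof.* Take $K_1$ and $w$ as above. The normalization of $f$ gives $\iota_k\le1/\lambda$, so $\theta\le\lambda\le1$. For large $C$, the error in Lemma 3(b) is therefore at most $\sqrt w/4$.

Suppose that this bound holds and that $D$ is not covered after $m$ rounds. Let $k_j$ be the index chosen in round $j$, and put $A_j=\{k_1,\dots,k_j\}$. By Corollary 2(c) and (1), in each round some candidate has population index at least $w$. Hence $\omega_{k_j|A_{j-1}}\ge w/4$ for all $j\le m$.

For every fixed sequence of distinct indices, the successive residuals $e_{k_j|A_{j-1}}$ are independent standard normal variables. Lemma 2 thus gives $\sum_j\omega_{k_j|A_{j-1}}\le1/\beta$ for every such sequence, including the selected one. It follows that $m\le4/(\beta w)$, which contradicts the assumption on $m$ when $C$ is large. ∎

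To read off rates, fix $N$, and let $\log p=O(n^\tau)$ and $\theta=n^{-\kappa}$.

- With all the defaults of Xue and Liang, the conditions of Theorem 3 hold for large $n$ if $\Lambda\le n^{2/3}$, $\tau<1/3$ and $K_1\kappa<\min(1/12,\,1/6-\tau/2)$.
- With the default $\beta$, Theorem 4 applies if $\tau<1/6$ and $3K_1\kappa<1/6-\tau$. It needs only $O(n^{1/6+K_1\kappa})$ rounds, and no bound on $\Lambda$.
- If $\theta$ is fixed and $\beta$ is a large constant, Theorem 4 allows $\log p=o(n)$ with a bounded number of rounds.

## 3 Examples

Below, $W_1,W_2,\dots$ are independent standard normal variables.

### 3.1 A Model with a Jump

The response $Y=\mathrm{sign}(W_1)W_2$ is independent of the active predictor $W_1$. This is consistent with Theorem 1, since the derivative in $W_1$ vanishes in each cell. Thus a predictor that acts only through jumps can be hidden, and continuity cannot be dropped from (C2).

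### 3.2 A Model with Quadratic Pieces

Let $E_1=(W_2^2+W_3^2)/2$ and $E_2=(W_4^2+W_5^2)/2$, which are independent standard exponential variables. Put $T=\max\{-1,\min(1,W_1)\}$ and $b(x,y)=\max(0,1-|x|-|y|)$, and define
$$F=b(E_1-2-T,\ E_2-2+T),\qquad Y=F+W_6 .$$
For a Borel set $B\subseteq(0,1]$,
$$P(F\in B\mid W_1)=\iint1\{b(x,y)\in B\}\,e^{-(x+y+4)}\,dx\,dy,$$
which does not depend on $W_1$. So $W_1$ is active but independent of $Y$.

Here $F$ is a continuous piecewise quadratic function of $W_1,\dots,W_5$, on cells bounded by quadrics. It is also a continuous piecewise affine function of $(W_1,E_1,E_2)$. The conclusion therefore extends neither to such quadratic functions nor to arbitrary independent inputs. The example also shows that partial orthogonality alone does not make active predictors marginally dependent.

### 3.3 A Model with Many Cells

The exponent in Theorem 1 must grow with $N$. Fix $m\ge1$. Using intervals for $W_2$, let $f_0(t,W_2,W_3)$ equal $t$ with probability $\pi_0$, and equal $l\cdot1\{W_3\le\pm(t+i)\}$ with probability $\pi_{li\pm}$, for $1\le l,i\le m$. Put $M_j(t)=Ef_0(t,W_2,W_3)^j$. For $1\le j,r\le m$,
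$$M_j^{(r)}(0)=\pi_0\,j!\,1\{r=j\}+\sum_{l,i}(\pi_{li+}-\pi_{li-})\,l^j\varphi^{(r-1)}(i).$$
The matrices $(l^j)$ and $(\varphi^{(r-1)}(i))$ are invertible. We can therefore choose the probabilities, with $\pi_0>0$, so that all these derivatives vanish.

For $0<\eta\le1$, let $f=\{\eta f_0(\eta W_1,W_2,W_3)+W_4\}/2$ and $g=W_1$. These functions have complexity $4m^2+1$, and $E\langle\nabla f,\nabla g\rangle^2=\pi_0\eta^4/4$. Taylor expansion of $\Phi$ and then of the $M_j$ gives, uniformly in $y$,
$$P(2f\le y\mid W_1=x)=\sum_{j=0}^m\frac{(-\eta)^j}{j!}\Phi^{(j)}(y)M_j(0)+O\{\eta^{m+1}(1+|x|)^{m+1}\}.$$
Hence $\Delta(f,g)=O(\eta^{m+1})$, which forces $K\ge(m+1)/4$. In Theorem 1 one must therefore have $K\ge\sqrt N/8$ for $N\ge5$.

## 4 Discussion

Within (C1) and (C2), marginal screening can fail at the population level only through linear cancellation among correlated predictors, and iterating on residuals removes that failure. This conclusion is not special to the Henze-Zirkler index. Copulas are Lipschitz, so the squared $L^2$ distance of a copula from independence is at least $\Delta^4/16$, and Theorem 1 bounds that index as well.

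The main limitation is the dependence on $N$. Our constants come from the Nullstellensatz and may be very poor, so the theorems give rates for networks of bounded size but no practical sample sizes. Section 3.3 shows that some deterioration with $N$ is unavoidable in Theorem 1, but its true order is open. We have also not obtained a quantitative form of Theorem 2, or decided whether polynomial pieces on polyhedral cells behave like affine ones.

## Appendix A Proof of Theorem 1

In this appendix, positive constants $c$ and $C$ depend only on $N$ and may change from line to line.

### A.1 Independence of iterated integrals

Let $\mathcal Q$ be the additive group of complex polynomials of degree at most two that vanish at $0$. A *word* is a finite sequence of elements of $\mathcal Q$ of degree exactly two. Write $R\mathbf w$ for the word with first letter $R$ followed by $\mathbf w$. Define entire functions by
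$$I_\emptyset=1,\qquad I_{R\mathbf w}(t)=\int_0^te^{R(s)}I_{\mathbf w}(s)\,ds .$$

**Lemma 4.** *The functions $e^QI_{\mathbf w}$, where $Q\in\mathcal Q$ and $\mathbf w$ is a word, are linearly independent over $\mathbb C(t)$.*

*Proof.* Suppose that $\sum r_{Q,\mathbf w}e^QI_{\mathbf w}=0$ is a nontrivial finite relation. Choose one whose greatest word length $m$ is minimal and, subject to this, whose number of terms of length $m$ is minimal. Dividing by the factor $re^Q$ of one such term, we may assume that $r_{0,\mathbf w_0}=1$ for a word $\mathbf w_0$ of length $m$.

Differentiation gives a new relation, in which $e^QI_{\mathbf w}$ has coefficient
$$r'_{Q,\mathbf w}+Q'r_{Q,\mathbf w}+\sum_Rr_{Q-R,\,R\mathbf w}.\tag{2}$$
It has no new term of length $m$, and the term indexed by $(0,\mathbf w_0)$ has disappeared. By minimality, all the coefficients (2) vanish.

For words of length $m$ this says $r'+Q'r=0$. A nonzero rational function satisfies $r'/r\to0$ at infinity, so every term of length $m$ has $Q=0$. If $m=0$, the relation now reads $1=0$.

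If $m\ge1$, write $\mathbf w_0=R\mathbf w_1$. At $(R,\mathbf w_1)$, the vanishing of (2) gives $r'+R'r+1=0$ for a rational function $r$. A pole of $r$ would produce a pole of higher order in $r'$, so $r$ is a polynomial, and clearly $r\neq0$. Since $R'$ has degree one, the left side has degree $\deg r+1$ and cannot vanish. ∎

### A.2 A quantitative form

An *orthant function of order $N$* is a function
$$G(t)=P\{V_j\le h_j(t),\ 1\le j\le N\},$$
where the $h_j$ are affine and $V$ is a Gaussian vector with standard margins and nonsingular correlation matrix $(r_{lj})$. The orthant function of order zero is $1$. Differentiation gives
$$G'=\sum_{j=1}^Nh_j'\,\varphi(h_j)\,G_j,\tag{3}$$
where $G_j$ is the conditional probability of the other constraints given $V_j=h_j(t)$. This is an orthant function of order $N-1$, with affine functions $(h_l-r_{lj}h_j)/(1-r_{lj}^2)^{1/2}$. Repeating (3) produces a finite tree whose shape depends only on $N$.

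Consider a sum
$$F(t)=\sum_{i=1}^{2N}\pi_is_i\,\varphi\{s_i(t-m_i)\}\,G_i(t),\tag{4}$$
where the $G_i$ are orthant functions of order $N$, $s_i\in[1/2,1]$, $\pi_i\in[0,1]$ for $i\le N$, and $\pi_i\in[-1,0]$ for $i>N$. Its *thresholds* are the functions $s_i(t-m_i)$ and all the affine functions in the trees of the $G_i$.

**Lemma 5.** *There are $M$, $K$ and $\delta_0>0$, depending only on $N$, with the following property. Let $0<\delta\le\delta_0$, and suppose that*

*(a) the first term of (4) is at least $\delta$ at $t=0$;*

*(b) $|m_1-m_j|\ge\delta^2$ for all $j>N$;*

*(c) no nonconstant threshold has a zero in $(-\delta,\delta)$.*

*Then $\max_{0\le l\le M}|F^{(l)}(0)|\ge\delta^K$.*

*Proof.* The terms of (4) are the roots of a forest. Each node $\alpha$ carries a threshold $u_\alpha+s_\alpha t$ and an orthant function $G_\alpha$. Put $\pi_\alpha=1$ away from the roots, and let $\gamma_\alpha=\pi_\alpha\varphi(u_\alpha)$ and $v_\alpha=G_\alpha(0)$. With
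$$Q_\alpha(t)=-u_\alpha s_\alpha t-s_\alpha^2t^2/2,\qquad E_\alpha=\gamma_\alpha s_\alpha e^{Q_\alpha},$$
equations (3) and (4) become
$$F=\sum_{i=1}^{2N}E_iG_i,\qquad G_\alpha'=\sum_{\alpha'\text{ child of }\alpha}E_{\alpha'}G_{\alpha'},\qquad G_\alpha(0)=v_\alpha.\tag{5}$$

*Step 1: a polynomial identity.* Regard $\mathbf x=(s_\alpha,u_\alpha,\gamma_\alpha,v_\alpha)_\alpha$ as a vector of free complex variables. For every $\mathbf x$, system (5) defines entire functions. The derivative $T_l(\mathbf x)=F^{(l)}(0)$ is a fixed polynomial in the $v_\alpha$ and the $E_\alpha^{(j)}(0)$ with $j\le l$. It is therefore a polynomial in $\mathbf x$. For $J\subseteq\{N+1,\dots,2N\}$, define
$$B_J(\mathbf x)=\sum_{i=1}^{2N}\gamma_is_iv_i\prod_{j\in J}(s_iu_j-s_ju_i)^2 .$$

We claim that $B_J$ vanishes at every common zero of the $T_l$. At such a point $F\equiv0$. Integrate (5) from the leaves, noting that nodes with $s_\alpha=0$ contribute nothing. This writes each $G_i$ as $v_i$ plus a linear combination, with constant coefficients, of functions $I_{\mathbf w}$ with $\mathbf w$ nonempty. By Lemma 4 the coefficient of $e^QI_\emptyset$ in $F$ is zero, that is,
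$$\sum_{i:\,Q_i=Q}\gamma_is_iv_i=0\qquad\text{for every }Q\in\mathcal Q .$$
When $s_i\ne0$, the polynomial $Q_i$ determines the pair $(s_i,u_i)$ up to a common sign, and hence determines the product in $B_J$. Grouping the terms of $B_J$ by $Q_i$ proves the claim.

By Hilbert's Nullstellensatz, a power of $B_J$ lies in the ideal generated by the $T_l$. There are finitely many $J$, so there are integers $K_0,M$ and polynomials $A_{J,l}$, depending only on $N$, such that
$$B_J^{K_0}=\sum_{l=0}^MA_{J,l}\,T_l .\tag{6}$$

*Step 2: removing large coordinates.* Return to the real vector $\mathbf x$ given by (4). By (c), $|s_\alpha|\le|u_\alpha|/\delta$. For $l\le M$ it follows that
$$|E_\alpha^{(l)}(0)|\le|s_\alpha|^{l+1}|\varphi^{(l)}(u_\alpha)|\le C\delta^{-l-1}e^{-u_\alpha^2/4}.$$
Form $\mathbf x^*$ by setting $s_\alpha=u_\alpha=0$ at every node with $|u_\alpha|>1/\delta$, leaving all other coordinates unchanged. This replaces the corresponding $E_\alpha$ by zero. Therefore
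$$|T_l(\mathbf x)-T_l(\mathbf x^*)|\le C\delta^{-C}e^{-1/(4\delta^2)},\qquad l\le M.\tag{7}$$
All coordinates of $\mathbf x^*$ have absolute value at most $\delta^{-2}$.

*Step 3: positivity.* Let $J$ consist of the unaltered roots $j>N$. In $B_J(\mathbf x^*)$, every term with $i>N$ vanishes, because either $i\in J$ or $s_i$ has been set to zero. Every term with $i\le N$ is nonnegative. By (a), $\varphi(u_1)\ge\delta$, so root $1$ is unaltered when $\delta_0$ is small. Since $s_1u_j-s_ju_1=s_1s_j(m_1-m_j)$, conditions (a) and (b) give
$$B_J(\mathbf x^*)\ge\delta\,(\delta^2/4)^{2N}.$$
Also $|A_{J,l}(\mathbf x^*)|\le C\delta^{-C}$. Thus (6) yields $\max_{l\le M}|T_l(\mathbf x^*)|\ge c\delta^C$. For small $\delta_0$, the error (7) is less than half of this bound, and the lemma follows. ∎

### A.3 Completion of the proof

After taking a common refinement and enlarging $N$, we may assume that $f$ and $g$ have the same cells. For use in Appendix B we prove slightly more. Let $S$ be a union of cells with $P(W\in S)>0$. Let $\Delta_S$ denote $\Delta$ computed conditionally on $W\in S$, and put
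$$\iota=E\big[\langle\nabla f(W),\nabla g(W)\rangle^2\,1\{W\in S\}\big].$$
We show that
$$\Delta_S\big(f(W)+\varepsilon,\ g(W)\big)\ge c(\iota/\sigma)^K.\tag{8}$$
Theorem 1 is the case $S=\mathbb R^d$. We may assume that $\iota>0$.

**The case without noise.** Adding empty cells and trivial constraints if necessary, write the cells in $S$ as
$$S_i=\{z:\langle n_{ij},z\rangle\le t_{ij},\ 1\le j\le N\},\qquad 1\le i\le N,$$
with $(n_{ij},t_{ij})\ne(0,0)$. On $S_i$, let $f$ equal $f_i(z)=\langle a_i,z\rangle+c_i$ and let $g$ equal $g_i(z)=\langle b_i,z\rangle+d_i$, where $|a_i|,|b_i|\le1$. Label the cells so that
$$\langle a_1,b_1\rangle^2P(W\in S_1)\ge\iota/N.\tag{9}$$

To avoid singular correlation matrices, take new independent standard normal variables $\zeta_1,\dots,\zeta_N$. For $\eta>0$, let $A_i$ be the event that $\langle n_{ij},W\rangle+\eta\zeta_j\le t_{ij}$ for all $j$. Put $q(x)=E[\varphi(x-f(W))\mid W\in S]$ and
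$$F_\eta(x,y)=\sum_{i=1}^NE\Big[1_{A_i}\,\{\varphi(x-f_i(W))-q(x)\}\,\varphi(y-g_i(W))\Big].$$
As $\eta\to0$, $1_{A_i}\to1\{W\in S_i\}$ almost surely. Hence $F_\eta$ and each of its derivatives in $y$ converge uniformly to those of
$$F_0(x,y)=P(W\in S)\ \mathrm{cov}\{\varphi(x-f(W)),\ \varphi(y-g(W))\mid W\in S\}.$$
Hoeffding's covariance identity gives
$$\|\partial_y^lF_0\|_\infty\le\|\varphi'\|_1\,\|\varphi^{(l+1)}\|_1\ \Delta_S(f(W),g(W)).\tag{10}$$

For fixed $x$, the function $y\mapsto F_\eta(x,y)$ has the form (4). To see this, let $U_i=f_i(W)+\zeta$ and $V_i=g_i(W)+\zeta'$, with $\zeta,\zeta'$ further independent standard normal variables. The $i$th positive term of $F_\eta$ is the density of $(U_i,V_i)$ at $(x,y)$, multiplied by $P(A_i\mid U_i=x,V_i=y)$. The latter is an orthant function of $y$, because the conditional covariance matrix of the constraints is constant and at least $\eta^2I$. For this term, $\pi_i$ is the density of $U_i$ at $x$, and
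$$s_i^{-2}=\mathrm{var}(V_i\mid U_i)\in[1,2],\qquad m_i(x)=d_i+\frac{\langle a_i,b_i\rangle}{1+|a_i|^2}\,(x-c_i).$$
Conditioning on $V_i$ alone treats the $i$th negative term in the same way, with
$$\pi_{N+i}=-q(x),\qquad s_{N+i}^{-2}=1+|b_i|^2,\qquad m_{N+i}=d_i .$$
Thus $m_1$ moves with $x$, while the centers of the negative terms do not.

We now choose $(x,y)$. Let $p_1(x,y)$ be the first positive term. By (9), its integral $P(A_1)$ is at least $\iota/(2N)$ for small $\eta$. It is bounded by the density $\bar p$ of $(U_1,V_1)$, whose covariance matrix lies between $I_2$ and $3I_2$. We exclude three sets and bound the integral of $p_1$ over each.

1. The set where $p_1<\delta$ contributes at most $\iint(\delta\bar p)^{1/2}\le C\sqrt\delta$.
2. The set where $|m_1(x)-d_i|<\delta^2$ for some $i$ contributes at most $C\delta^2/\iota$. Indeed, (9) shows that the slope of $m_1$ has absolute value at least $\iota/(2N)$.
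3. The set where $y$ is within $\delta$ of a zero of a nonconstant threshold, for the given $x$, contributes at most $C\delta$. Indeed, there are at most $C$ thresholds, and the density of $V_1$ given $U_1$ is at most one.

Take $\delta=c\iota^2$ with $c$ small. The three contributions then total less than $\iota/(2N)$, so some $(x,y)$ avoids all three sets. Lemma 5 applies to $t\mapsto F_\eta(x,y+t)$ and gives
$$\max_{l\le M}\|\partial_y^lF_\eta\|_\infty\ge\delta^K$$
for all small $\eta$. Letting $\eta\to0$ and using (10), we obtain, for some $K_2$ depending only on $N$,
$$\Delta_S(f(W),g(W))\ge c\,\iota^{K_2}.\tag{11}$$

**Arbitrary noise.** Let $\mu$ be the law of $\varepsilon$, let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\rho=\varphi_\sigma-\mu*\varphi_\sigma$. Then $\|\rho\|_1\le E\min(2,|\varepsilon|/\sigma)\le1/2$. For every integer $m\ge1$,
$$\varphi_\sigma^{*m}=\rho^{*m}+\mu*\sum_{j=0}^{m-1}\rho^{*j}*\varphi_\sigma^{*(m-j)} .$$
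Adding independent noise to $f(W)$ convolves, in its first argument, the difference of distribution functions that defines $\Delta_S$. Hence, for an independent standard normal $\zeta$,
$$\Delta_S(f(W)+\sigma\sqrt m\,\zeta,\ g(W))\le2^{-m}+2\Delta_S(f(W)+\varepsilon,\ g(W)).\tag{12}$$

The function $(f(W)+\sigma\sqrt m\,\zeta)/(\sigma\sqrt{2m})$ of $(W,\zeta)$ has complexity $N$ and gradient norm at most one. By (11), the left side of (12) is at least $c\{\iota/(2m\sigma^2)\}^{K_2}$. Take $m=\lceil C\sigma/\iota\rceil$. This lower bound is then at least $c(2m^3)^{-K_2}$, which exceeds $2^{1-m}$ when $C$ is large. Therefore
$$\Delta_S(f(W)+\varepsilon,\ g(W))\ge\tfrac c4\,(2m^3)^{-K_2},$$
which proves (8) with $K=3K_2$. ∎

## Appendix B Proof of Theorem 2

After rescaling, we may assume that $f$ and $g$ have gradients of norm at most one. The case $m=0$ is then Theorem 1.

For $m\ge1$, take common cells $S_i$ of positive probability for $f$, $g$ and $h$. Let $a_i$ and $b_i$ be the gradients of $f$ and $g$ on $S_i$, let $h^{(i)}$ be the affine map that equals $h$ there, and let $\Pi_i$ be the corresponding projection. The Gaussian vector $h^{(i)}(W)$ has a positive density $q_i$. Given $h^{(i)}(W)=y$, the vector $W$ has the law of $z_i(y)+\Pi_iW'$, where $z_i(y)$ is nonrandom and $W'\sim N(0,I_d)$. Thus, for bounded measurable $\chi$,
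$$E\chi(W,h(W))=\int\sum_iq_i(y)\,E\Big[\chi(z_i(y)+\Pi_iW',\,y)\ 1\{z_i(y)+\Pi_iW'\in S_i\}\Big]dy.\tag{13}$$

So the law of $W$ given $h(W)=y$ can be generated as follows. Use intervals for one further standard normal variable $W_0$ to choose $i$ with probability proportional to $q_i(y)$. Form $z_i(y)+\Pi_iW'$. Then condition the whole experiment on the event that this point lies in the chosen cell $S_i$.

In this representation, $f$ and $g$ are piecewise affine functions of $(W_0,W')$, and the conditioning event is a finite union of polyhedra. On the $i$th of these, the gradients are $(0,\Pi_ia_i)$ and $(0,\Pi_ib_i)$. Conditional independence and (8) therefore give, for almost every $y$,
$$\sum_iq_i(y)\,\langle\Pi_ia_i,\Pi_ib_i\rangle^2\,P\{z_i(y)+\Pi_iW'\in S_i\}=0 .$$
Integrating in $y$ and using (13) gives $E\langle\Pi\nabla f(W),\Pi\nabla g(W)\rangle^2=0$. ∎

## Appendix C Proofs of Lemmas 1–3

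**Proof of Lemma 1.** Put $b=1/(\sqrt2\beta)$. Let $r$ be the density obtained by convolving $\mathrm{law}(U,V)-N_2(0,I_2)$ with $N_2(0,b^2I_2)$. By Plancherel's theorem, $\omega(U,V)=2\pi\beta^{-2}\|r\|_2^2$.

The difference of distribution functions that defines $\Delta$ is $1$-Lipschitz in each argument. Convolution therefore changes it by at most $2b\le\Delta/2$, so $\|r\|_1\ge\Delta/2$.

Both smoothed laws have centered margins with variance at most two. By Chebyshev's inequality, the integral of $|r|$ outside $[-R,R]^2$ is at most $8/R^2$. Take $R^2=32/\Delta$. The integral inside the square is then at least $\Delta/4$, and the Cauchy-Schwarz inequality gives
$$\|r\|_2^2\ge\frac{(\Delta/4)^2}{4R^2}=\frac{\Delta^3}{2048}.$$
Since $2\pi/2048>1/400$, the lemma follows. ∎

**Proof of Lemma 2.** Fix $t$, and let $h_k(x)=E(e^{itV}\mid U_k=x)-Ee^{itV}$. By the Schur product theorem, every positive integer entrywise power of the correlation matrix is at most $\Lambda I$. Expanding the $h_k$ in Hermite polynomials therefore gives the known inequality (see Guo and Zhang, 2022)
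$$E\Big|\sum_kh_k(U_k)\Big|^2\le\Lambda\sum_kE|h_k(U_k)|^2 .$$
Also $\sum_kE|h_k(U_k)|^2=E[e^{itV}\sum_k\overline{h_k(U_k)}]$. By the Cauchy-Schwarz inequality, this sum is at most $\Lambda$.

The difference of characteristic functions at $(s,t)$ is $\widehat{h_k\varphi}(s)$. By Plancherel's theorem,
$$\frac1{\sqrt{2\pi}\,\beta}\int|\widehat{h_k\varphi}(s)|^2e^{-s^2/(2\beta^2)}ds\le\frac{\sqrt{2\pi}}\beta\int|h_k|^2\varphi^2\le\frac1\beta\,E|h_k(U_k)|^2 .$$
Sum over $k$, and average over $t\sim N(0,\beta^2)$. ∎

**Proof of Lemma 3.** Write $\|x\|_n^2=n^{-1}\sum_ix_i^2$. A point mass has $\|\cdot\|_\beta$-norm one, and the point masses at $z$ and $z'$ are at distance at most $\beta|z-z'|$.

First take $\delta_n=1/n$, and let $a=(a_1,\dots,a_n)$. For a sample $x$ of $n$ independent standard normal variables, $\|\mathrm{sort}(x)-a\|_n$ is the quadratic Wasserstein distance between the empirical laws of $x$ and $a$. The expected squared distance of the first law from $N(0,1)$ is $O(n^{-1}\log\log n)$ (Bobkov and Ledoux, 2019). The squared distance of the second is $O(1/n)$, because $(\Phi^{-1})'(u)\le C/\min(u,1-u)$ bounds the contribution of the $r$th quantile interval by $C/\{n\min(r,n+1-r)^2\}$. Sorting is $1$-Lipschitz, so Gaussian concentration gives, for $t\ge\log n$,
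$$P\big(\|\mathrm{sort}(x)-a\|_n>C\sqrt{t/n}\big)\le e^{-t}.\tag{14}$$

There are at most $p^m$ pairs $(A,k)$. For each, put $B=A\cup\{k\}$, with $k$ listed last, and write $\Sigma_{BB}=U^{\mathsf T}U$ with $U$ upper triangular and of positive diagonal. Let $\mathbf Z_B$ be the data matrix of $Z_B$. Then $\mathbf E=\mathbf Z_BU^{-1}$ has independent standard normal entries, and its last column $\mathbf e$ is the sample of $e_{k|A}$.

Take $t=5mL$. With probability at least $1-8p^me^{-t}\ge1-1/n$, the following hold for all pairs.

1. The distance in (14) is at most $C\sqrt{t/n}$ for $\mathbf e$ and for the sample of $V$. The case $A=\emptyset$ covers the sample of each $Z_k$.
2. The empirical law of $(e_{k|A},V)$ is within $C\sqrt{t/n}$ of its population law in $\|\cdot\|_\beta$. This is the bounded differences inequality: the mean distance is at most $n^{-1/2}$, and one observation changes it by at most $2/n$.
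3. All singular values of $\mathbf E/\sqrt n$ are within $(\sqrt m+\sqrt{2t})/\sqrt n$ of one. For one pair this fails with probability at most $2e^{-t}$ (Davidson and Szarek, 2001).

Put $\eta=\sqrt{mL/(n\lambda)}$. We may assume that $\eta$ is below a small absolute constant, since otherwise (b) is trivial. Let $\hat{\mathbf Z}_B$ be the matrix of scores, and put $\hat{\mathbf E}=\hat{\mathbf Z}_BU^{-1}$. By item 1, $\|\hat{\mathbf E}-\mathbf E\|_{\rm op}\le C\eta\sqrt n$. By item 3, it follows that $\|\hat{\mathbf E}^{\mathsf T}\hat{\mathbf E}/n-I\|_{\rm op}\le C\eta$.

Consequently the least squares residual $\hat{\mathbf e}$ of the last column of $\hat{\mathbf E}$ on its other columns satisfies $\|\hat{\mathbf e}-\mathbf e\|_n\le C\eta$. Because $U$ is triangular, $\hat{\mathbf e}$ is a positive multiple of the residual used by the procedure, so the two have the same score vector $\tilde{\mathbf e}$. Moreover,
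$$\|\tilde{\mathbf e}-\hat{\mathbf e}\|_n=\|a-\mathrm{sort}(\hat{\mathbf e})\|_n\le\|a-\mathrm{sort}(\mathbf e)\|_n+\|\mathbf e-\hat{\mathbf e}\|_n\le C\eta .$$
Replacing the sample of $(e_{k|A},V)$ by the scores thus moves its empirical law by at most $C\beta\eta$ in $\|\cdot\|_\beta$. Together with item 2, this proves (b).

For (a), items 1 and 2 with $m=1$ give the bound $C\beta\sqrt{L/n}$ when $\delta_n=1/n$. A larger $\delta_n$ changes at most $4n\delta_n$ scores in each vector, and so moves the empirical law by at most $16\delta_n$. ∎
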